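# The critical exponent for systems of general variational inequalities with moving convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $g$ be a $\lambda$-strongly monotone and $\gamma$-Lipschitz continuous mapping of a real Hilbert space, where $0<\lambda<\gamma$. We study the system of general variational inequalities
$$g(x_n)\in C_n,\qquad \langle x_n-x_{n-1},z-g(x_n)\rangle\ge0\quad\forall z\in C_n.$$
The bounded closed convex sets $C_n$ are attached to a bounded increasing sequence of times and move with a concave modulus of continuity $\omega$ in the Hausdorff metric. In infinite dimension we prove that $\{x_n\}$ converges for all such mappings and sets if and only if
$$\int_0^1\frac{\omega(\tau)}{\tau^{1+\alpha}}\,d\tau<\infty,\qquad\text{where }\ \alpha=\frac12+\frac1\pi\arccos\frac\lambda\gamma .$$
No interior point, compactness or bounded variation is assumed. In finite dimension every Hölder exponent above $1/2$ suffices, whatever the ratio $\lambda/\gamma$. For the associated degenerate sweeping process in infinite dimension, $\alpha$ is also the largest Hölder exponent that a nonconstant solution can have when the set does not move. As an application, we obtain solutions of an evolution system of nonlinear set valued variational inclusions whose constraints are compact, convex and satisfy the integral condition.

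**AMS Mathematics subject classification:** 49J40; 47J22; 34G25

**Keywords:** General variational inequalities; Strongly monotone mappings; Hausdorff metric; Degenerate sweeping process; Hilbert spaces

## Introduction

In a general variational inequality (Noor 1988), the constraint is imposed on the image $g(x)$ of the unknown. Tang et al. (2014), continuing the work of Verma (2001) on systems, considered three coupled problems of this type with set valued data. Their analysis uses two devices which are common in the subject. First, $g$ is treated as a perturbation of the identity, which requires $\sqrt{1-2\lambda+\gamma^2}<1/2$. Secondly, points are selected from moving convex sets by the rule of Nadler (1969), so that each step is bounded by a Hausdorff distance. By itself, this rule guarantees convergence only when those distances are summable.

We ask how irregularly the sets may move for a given $g$, when neither restriction is imposed. We study the simplest system containing both features, in which each point is obtained from the preceding one by solving a general variational inequality on the next set.

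For $g=I$ this system is the catching-up algorithm of Moreau (1977), who treated motions of bounded variation. Merely continuous motions are admissible under interior conditions, see (Monteiro Marques 1993; Castaing et al. 2017; Recupero and Stra 2025). Savaré (1996) studied parabolic inequalities with a fixed constraint in Besov spaces of order one half in time. For strongly monotone $g$, the system discretizes the degenerate sweeping process, which Kunze and Monteiro Marques (1997; 1998) studied for Lipschitz motions. For an orthant of $\mathbb R^d$ with constant oblique directions of reflection, all continuous inputs are admissible under a matrix condition, although uniqueness may fail (Bernard and El Kharroubi 1991). We know of no earlier estimate beyond bounded variation that covers arbitrary convex sets and a mapping $g$ which is not a gradient. The obstacle is that $\langle dx,g(x)-z\rangle$ is then not the differential of an energy.

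We show that the answer depends on the angle $\arccos(\lambda/\gamma)$. Theorems 1 and 2 give a necessary and sufficient condition in infinite dimension. Theorem 3 identifies the mechanism: at the critical regularity, a set which does not move can keep a point in motion. Theorem 4 shows that the dependence of the exponent on the angle disappears in finite dimension. Theorem 5 returns to systems of three set valued inclusions.

The proofs use the summation argument of Young (1936) and a convolution multiplier, in the spirit of Zames and Falb (1968). The counterexamples are screw lines in the sense of von Neumann and Schoenberg (1941).

Let $H$ be a real Hilbert space. Let $CB(H)$ be the family of its nonempty closed convex bounded subsets, with the Hausdorff metric $\mathcal H$. Let $g:H\to H$, $C_n\in CB(H)$ and $f_n\in H$ be given, together with a point $x_0$ such that $g(x_0)\in C_0$. The *system of general variational inequalities with moving sets* is to find $x_1,x_2,\dots$ such that
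$$g(x_n)\in C_n,\qquad\langle x_n-x_{n-1}-(f_n-f_{n-1}),\,z-g(x_n)\rangle\ge0\quad\forall z\in C_n.\tag{1}$$
The increments of $f_n$ represent operator terms or errors.

We shall need the following definitions and known facts.

**Definition 1.** *A mapping $g:H\to H$ is $\lambda$-strongly monotone and $\gamma$-Lipschitz continuous if, for all $x,y\in H$,*
$$\langle g(x)-g(y),x-y\rangle\ge\lambda\|x-y\|^2,\qquad\|g(x)-g(y)\|\le\gamma\|x-y\|.$$
*We denote the class of these mappings by $\mathcal G(\lambda,\gamma)$.*

Throughout, $0<\lambda<\gamma$ and $g\in\mathcal G(\lambda,\gamma)$. We put
$$\theta=\arccos\frac\lambda\gamma,\qquad\beta=\frac{2\theta}\pi\in(0,1),\qquad\alpha=\frac{1+\beta}2\in\Big(\frac12,1\Big).\tag{2}$$
The letter $M$ denotes positive constants which depend only on $\lambda$ and $\gamma$ and may change from line to line.

**Definition 2.** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The data of (1) have modulus $\omega$ at the times $t_0<t_1<\cdots$ if*
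$$\mathcal H(C_m,C_n)\le\omega(t_n-t_m),\qquad\|f_n-f_m\|\le\omega(t_n-t_m)\qquad(m<n).\tag{3}$$

**Definition 3.** *Let $C:[0,T]\to CB(H)$ and $f:[0,T]\to H$ be continuous, and let $\mathcal N$ denote the normal cone. A continuous path $x$ is a solution of the degenerate sweeping process*
$$-d(x-f)\in\mathcal N_{C(t)}(g(x(t)))\tag{4}$$
*if $g(x(t))\in C(t)$ for all $t$ and the path $y=x-f$ satisfies*
$$\sup_{z\in C(s)}\langle y(t)-y(s),g(x(s))-z\rangle=o(t-s)$$
*uniformly as $t-s\downarrow0$.*

Defining rough solutions by a local estimate follows Davie (2008). Wherever $y$ is differentiable, the definition gives $-y'\in\mathcal N_C(g(x))$. Conversely, for Lipschitz data, a Lipschitz path satisfying this inclusion almost everywhere satisfies the definition with error $O((t-s)^2)$.

**Lemma 1.** *(after Young 1936) Let $\eta\ge0$ be nondecreasing, with $\eta(2\tau)\le4\eta(\tau)$, and put*
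$$\eta^*(h)=h\int_0^h\eta(\tau)\tau^{-2}\,d\tau .$$
*Then $\eta\le4\eta^*$. Suppose that real numbers $B(m,n)$ satisfy*
$$B(n-1,n)\le\eta(t_n-t_{n-1}),\qquad B(l,n)\le B(l,m)+B(m,n)+\eta(t_n-t_l)\quad(l<m<n).$$
*Then $B(m,n)\le20\,\eta^*(t_n-t_m)$ for $m<n$.*

*Proof.* For $j\ge1$ we have $\eta(h/j)\le4h\int_{h/(j+1)}^{h/j}\eta(\tau)\tau^{-2}d\tau$. Hence $\sum_j\eta(h/j)\le4\eta^*(h)$, which contains the first assertion.

Let $h=t_n-t_m$. A partition of $[t_m,t_n]$ with $j$ interior nodes has a node whose two neighbours are at distance at most $2h/j$. Deleting this node increases the sum of $B$ over the cells by at most $4\eta(h/j)$. In the finest partition, the $j$-th longest cell has length at most $h/j$. Deleting all interior nodes in turn gives $B(m,n)\le5\sum_j\eta(h/j)$. ∎

**Lemma 2.** *The continuous $2\pi$-periodic function*
$$\psi(t)=\sum_{j=1}^\infty j^{-1-\beta}\sin(jt-\theta)$$
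*is concave on $[0,2\pi]$. In particular, it attains its minimum at $0$.*

*Proof.* Hurwitz's formula (Apostol 1976, Theorem 12.6) states that
$$\zeta(1-s,a)=\frac{2\Gamma(s)}{(2\pi)^s}\sum_{j\ge1}j^{-s}\cos\Big(2\pi ja-\frac{\pi s}2\Big)\qquad(s>1,\ 0<a\le1).$$
Take $s=1+\beta$. Since $\theta=\pi\beta/2$, the function $\psi(2\pi a)$ is a positive multiple of $\zeta(-\beta,a)$. The identity $\partial_a\zeta(s,a)=-s\zeta(s+1,a)$ gives
$$\partial_a^2\zeta(-\beta,a)=-\beta(1-\beta)\sum_{j\ge0}(j+a)^{\beta-2}<0.\qquad∎$$

## Main results

We first observe that (1) determines its solution.

**Remark 1.** The mapping $g$ is bijective, and $g^{-1}$ is strongly monotone and Lipschitz continuous. In the unknown $q=g(x_n)$, problem (1) is equivalent to
$$q=P_{C_n}\big[q-r\big(g^{-1}(q)-x_{n-1}-f_n+f_{n-1}\big)\big],\tag{5}$$
where $P_{C_n}$ is the metric projection and $r>0$. For small $r$ the right side is a contraction in $q$. If $g=I$ and $f_n=0$, then $x_n=P_{C_n}x_{n-1}$, which is the nearest point form of Nadler's selection.

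**Algorithm 1.** Given $x_0$ with $g(x_0)\in C_0$, let $q_n$ be the unique solution of (5) and put $x_n=g^{-1}(q_n)$, for $n=1,2,\dots$.

For a Lipschitz path $x$ in $H$, write $q=g\circ x$ and
$$S(s,t)=\int_s^t\langle x'(\tau),q(\tau)-q(s)\rangle\,d\tau .$$
For $r\le s\le t$ we have
$$S(r,t)=S(r,s)+S(s,t)+\langle x(t)-x(s),q(s)-q(r)\rangle.\tag{6}$$
If $g=I$, then $S(s,t)=\frac12\|x(t)-x(s)\|^2$. In general $S$ contains an area term and may be negative. The next lemma shows that an upper bound for $S$ at all scales still controls the displacement.

**Lemma 3.** *Let $x:[a,b]\to H$ be Lipschitz and let $h=b-a$. Suppose that $S(s,t)\le\sigma(t-s)$ for $a\le s\le t\le b$, where $\sigma\ge0$ is nondecreasing. Then*
$$\|x(b)-x(a)\|^2\le M\Big(\sigma(h)+h^{2\alpha}\int_0^h\frac{\sigma(\tau)}{\tau^{1+2\alpha}}\,d\tau\Big).$$

*Proof.* By an affine change of time we may take $[a,b]=[0,1]$. Extend $x$ continuously to $\mathbb R$ by constants. Put $\kappa(\tau)=\tau^{-\beta}e^{-\tau}$, so that
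$$\kappa''(\tau)=e^{-\tau}\big(\beta(1+\beta)\tau^{-2-\beta}+2\beta\tau^{-1-\beta}+\tau^{-\beta}\big)>0.$$
For Lipschitz paths $u,v$ whose derivatives vanish outside $[0,1]$, define
$$Q(u,v)=\iint_{s<t}\kappa(t-s)\langle u'(t),v'(s)\rangle\,ds\,dt .$$
This integral converges absolutely. Since $\kappa(t-s)=\int_{-\infty}^s\int_t^\infty\kappa''(t'-s')\,dt'ds'$, Fubini's theorem gives
$$Q(u,v)=\iint_{s<t}\kappa''(t-s)\int_s^t\langle u'(\tau),v(\tau)-v(s)\rangle\,d\tau\,ds\,dt.\tag{7}$$
Consequently
$$Q(u,v)+Q(v,u)=\iint_{s<t}\kappa''(t-s)\langle u(t)-u(s),v(t)-v(s)\rangle\,ds\,dt.\tag{8}$$

The quantity $S(s,t)$ vanishes if $[s,t]$ misses $[0,1]$. Otherwise it equals its value on $[s,t]\cap[0,1]$. Thus (7) yields
$$Q(x,q)\le\int_0^\infty\kappa''(\tau)(1+\tau)\,\sigma(\min\{\tau,1\})\,d\tau\le M\Big(\sigma(1)+\int_0^1\frac{\sigma(\tau)}{\tau^{2+\beta}}\,d\tau\Big).\tag{9}$$

We now bound $Q(x,q)$ from below. Put $\mu=\sqrt{\gamma^2-\lambda^2}$ and $w=(q-\lambda x)/\mu$. By Definition 1,
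$$\langle w(t)-w(s),x(t)-x(s)\rangle\ge0,\qquad\|w(t)-w(s)\|\le\|x(t)-x(s)\|.$$
By (8), it follows that $Q(x,w)+Q(w,x)\ge0$ and $Q(w,w)\le Q(x,x)$. Since $\lambda/\mu=\cot\theta$, we obtain
$$\frac2\mu Q(x,q)\ge\cot\theta\,\big(Q(x,x)+Q(w,w)\big)+Q(x,w)-Q(w,x).$$

Let $X,W$ be the unitary Fourier transforms of $x',w'$, with values in the complexification of $H$. Put
$$k(\xi)=\int_0^\infty\kappa(\tau)e^{-i\xi\tau}\,d\tau=\Gamma(1-\beta)(1+i\xi)^{\beta-1}.$$
By Plancherel's theorem, $Q(x,x)=\int\operatorname{Re}k\,\|X\|^2d\xi$, the same formula holds for $w$, and
$$|Q(x,w)-Q(w,x)|\le2\int|\operatorname{Im}k|\,\|X\|\,\|W\|\,d\xi .$$
Therefore
$$\frac2\mu Q(x,q)\ge\int\big(\cot\theta\operatorname{Re}k-|\operatorname{Im}k|\big)\big(\|X\|^2+\|W\|^2\big)\,d\xi.\tag{10}$$

Let $\varphi=\frac\pi2-\arctan|\xi|$. The choice of $\beta$ in (2) gives $\theta+|\arg k|=\frac\pi2-(1-\beta)\varphi$. Hence
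$$\cot\theta\operatorname{Re}k-|\operatorname{Im}k|=\frac{|k|\sin((1-\beta)\varphi)}{\sin\theta}\ge(1-\beta)|k|\sin\varphi\ge\frac{\Gamma(2-\beta)}{1+\xi^2}.\tag{11}$$

Finally, $\chi(t)=e^{-\operatorname{dist}(t,[0,1])}$ satisfies $\int(\chi^2+\chi'^2)\,dt=3$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\|x(1)-x(0)\|^2=\Big\|\int\chi\,x'\,dt\Big\|^2\le3\int\frac{\|X\|^2}{1+\xi^2}\,d\xi .$$
Since $2+\beta=1+2\alpha$, the lemma follows from (9)–(11). ∎

We next apply (1). Consider finitely many points $x_0,\dots,x_J$ of Algorithm 1, with data satisfying (3). Let $x(\cdot)$ be the piecewise affine path with $x(t_n)=x_n$, and let $S$ be associated with this path. Put $q_n=g(x_n)$, $y_n=x_n-f_n$ and
$$\Omega(h)=\omega(h)+\sup_{|t-s|\le h}\|x(t)-x(s)\|,\qquad D(m,n)=\sup_{z\in C_m}\langle y_n-y_m,q_m-z\rangle.$$
We have $D\ge0$ because $q_m\in C_m$. The functions $\omega$ and $\Omega$ are nondecreasing and subadditive, so $\omega\Omega$ and $\Omega^2$ are admissible in Lemma 1.

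**Lemma 4.** *For $s<t$ and $m<n$,*
$$S(s,t)\le M(\omega\Omega)^*(t-s),\qquad D(m,n)\le M(\Omega^2)^*(t_n-t_m).\tag{12}$$

*Proof.* Let $\Delta$ denote the increment from $n-1$ to $n$, and put $\omega_n=\omega(t_n-t_{n-1})$. Taking $z=P_{C_n}q_{n-1}$ in (1) gives $\langle\Delta y,\Delta q\rangle\le\omega_n\|\Delta y\|$. Thus
$$\lambda\|\Delta x\|^2\le\omega_n(\|\Delta x\|+\omega_n)+\gamma\omega_n\|\Delta x\|,$$
and so $\|\Delta x\|\le M\omega_n$. By concavity of $\omega$, whenever $s<t$ lie in one cell $[t_{n-1},t_n]$,
$$\|x(t)-x(s)\|\le M\omega(t-s),\qquad|S(s,t)|\le M\omega(t-s)^2.\tag{13}$$
Every point of $C_{n-1}$ is within $\omega_n$ of $C_n$. Hence (1) also gives
$$D(n-1,n)\le\|\Delta y\|\,(\omega_n+\|\Delta q\|)\le M\omega_n^2.\tag{14}$$

Let $l<m<n$. For $z\in C_l$ and $z'=P_{C_m}z$, write
$$q_l-z=(q_m-z')+(z'-z)-(q_m-q_l).$$
This gives
$$D(l,n)\le D(l,m)+D(m,n)+\|y_n-y_m\|\,\omega(t_m-t_l)-\langle y_n-y_m,q_m-q_l\rangle.\tag{15}$$
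The last two terms are at most $M\Omega(t_n-t_l)^2$. So Lemma 1 proves the second estimate in (12).

Now put $B(m,n)=S(t_m,t_n)+D(m,n)$ and add (6) to (15). The two inner products combine into $\langle f_n-f_m,q_m-q_l\rangle$. Therefore
$$B(l,n)\le B(l,m)+B(m,n)+M(\omega\Omega)(t_n-t_l).$$
By (13), (14) and Lemma 1,
$$S(t_m,t_n)\le B(m,n)\le M(\omega\Omega)^*(t_n-t_m).$$

It remains to treat arbitrary $s<t$. If $[s,t]$ contains no node, use (13) and $\omega^2\le4(\omega\Omega)^*$. Otherwise let $t_m$ and $t_n$ be its first and last nodes. By (6),
$$\begin{aligned}S(s,t)={}&S(s,t_m)+S(t_m,t_n)+S(t_n,t)\\&+\langle x(t)-x_m,q_m-q(s)\rangle+\langle x(t)-x_n,q_n-q_m\rangle.\end{aligned}\tag{16}$$
Each inner product has a factor which is an increment within one cell. By (13), every term except $S(t_m,t_n)$ is therefore at most $M(\omega\Omega)(t-s)$. This proves the first estimate in (12). ∎

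**Theorem 1.** *Let $H$ be any real Hilbert space and let $g\in\mathcal G(\lambda,\gamma)$. Suppose that the data satisfy (3) with a modulus $\omega$ such that*
$$\int_0^1\frac{\omega(\tau)}{\tau^{1+\alpha}}\,d\tau<\infty.\tag{17}$$
*Then the sequence of Algorithm 1 satisfies*
$$\|x_n-x_m\|\le Mh^\alpha\int_0^h\frac{\omega(\tau)}{\tau^{1+\alpha}}\,d\tau,\qquad h=t_n-t_m>0,\tag{18}$$
*where $M$ depends only on $\lambda$ and $\gamma$. In particular, $\{x_n\}$ converges strongly if $\{t_n\}$ is bounded.*

*Proof.* It is enough to consider finitely many steps. Put
$$\mathcal I(h)=\int_0^h\frac{\omega(\tau)}{\tau^{1+\alpha}}\,d\tau,\qquad G(h)=\int_0^h\frac{\omega(\tau)\Omega(\tau)}{\tau^{1+2\alpha}}\,d\tau .$$
Concavity gives $\omega(h)\le h^\alpha\mathcal I(h)$, and the path $x$ is Lipschitz. Hence $\Omega(\tau)=O(\tau^\alpha)$ as $\tau\to0$, and $G(h)$ is finite by (17).

Let $\sigma=(\omega\Omega)^*$. Then $\sigma(h)\le h^{2\alpha}G(h)$. Changing the order of integration,
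$$\int_0^h\frac{\sigma(r)}{r^{2+\beta}}\,dr=\int_0^h\frac{\omega(\tau)\Omega(\tau)}{\tau^2}\int_\tau^h\frac{dr}{r^{1+\beta}}\,d\tau\le\frac{G(h)}\beta .$$
Lemmas 3 and 4 now give $\|x(t)-x(s)\|^2\le Mh^{2\alpha}G(h)$ whenever $|t-s|\le h$. Since also $\omega(h)^2\le4\sigma(h)$, we obtain
$$\Omega(h)\le Mh^\alpha\sqrt{G(h)}\qquad(h>0).\tag{19}$$
Insert (19) into the definition of $G$. As $G$ is nondecreasing, $G(h)\le M\sqrt{G(h)}\,\mathcal I(h)$. Thus $\sqrt{G(h)}\le M\mathcal I(h)$, and (19) gives (18). ∎

**Theorem 2.** *Let $H$ be infinite dimensional and let $\omega$ be a modulus for which (17) fails. Then there exist a linear mapping $g\in\mathcal G(\lambda,\gamma)$, times $t_n\uparrow1$ and compact convex sets $C_n$, all contained in one compact set, with the following properties. Condition (3) holds with $f_n=0$, and the sequence of Algorithm 1 starting at $x_0=0$ does not converge.*

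*Proof.* Regard the complex space $\ell^2$ as a real Hilbert space, and put
$$g(x)=\gamma e^{-i\theta}x.\tag{20}$$
Then $g\in\mathcal G(\lambda,\gamma)$. It suffices to work in this space, since it embeds in $H$ and $g$ can be extended by $\lambda I$ on the orthogonal complement. We construct closed loops of Algorithm 1 which have diameter greater than $1$ while the sets move very little, and then join them.

*Step 1. Decomposition of the modulus.* Let $\tau_k=2^{-k}$ for $k\ge0$. Let $\bar\omega$ agree with $\omega$ at these points, be affine between them, and be constant on $[1,\infty)$. Then $\bar\omega$ is concave, $\bar\omega\le\omega$, and $\bar\omega\ge\omega/2$ on $(0,1]$. If $\nu_k\ge0$ is the decrease of its slope at $\tau_k$, then
$$\bar\omega(h)=\sum_k\nu_k\min\{h,\tau_k\},\qquad\sum_k\nu_k\tau_k^{1-\alpha}=\alpha(1-\alpha)\int_0^\infty\frac{\bar\omega(h)}{h^{1+\alpha}}\,dh=\infty.$$
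Choose $k_0$ with $\nu_{k_0}>0$. From now on $0\le k\le k_0$. Put
$$Z=\sum_k\nu_k\tau_k^{1-\alpha},\qquad c_k=\frac{\nu_k\tau_k^{1-\alpha}}Z,\qquad b_k=\sum_{l=k}^{k_0}c_l,\qquad d_k=b_k^2-b_{k+1}^2,$$
with $b_{k_0+1}=0$. The number $Z$ can be made arbitrarily large. Moreover,
$$\sum_kd_k=1,\qquad0\le d_k\le2c_kb_k,\qquad\sum_kc_k\tau_k^{\alpha-1}\min\{h,\tau_k\}\le\frac{\omega(h)}Z.\tag{21}$$

*Step 2. A closed loop.* Convolution with the density $\Lambda_k(t)=\tau_k^{-1}(1-|t|/\tau_k)_+$ multiplies $e^{\pm ijt}$ by
$$\rho_k(j)=\Big(\frac{\sin(j\tau_k/2)}{j\tau_k/2}\Big)^2\in(0,1],\qquad j\ge1.$$
The double angle formula shows that $\rho_k(j)$ is nondecreasing in $k$. Hence $R_j=\sum_kd_k\rho_k(j)$ satisfies
$$b_k^2\rho_k(j)\le R_j\le1.\tag{22}$$

Choose an even integer $J$ with $\delta=2\pi/J\le\tau_{k_0}$, and put
$$\Psi_k(s)=\int_0^\delta(\psi*\Lambda_k)(s+\tau)\,d\tau .$$
By Lemma 2, this periodic function is concave on $[2\tau_k,2\pi-2\tau_k]$. It therefore has a global minimum point $s_k$ with $|s_k|\le2\tau_k$. Define continuous $2\pi$-periodic paths $U,V$ in $\ell^2$ by their coordinates:
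$$U_j(t)=j^{-1-\beta/2}\sqrt{R_j}\,e^{ijt},\qquad V_j(t)=\gamma e^{-i\theta}\,\frac{j^{-1-\beta/2}}{\sqrt{R_j}}\sum_kd_k\rho_k(j)e^{ij(t+s_k)}.$$
Write $U_j(t)-U_j(t-\delta)=\int_0^\delta U_j'(t-\tau)\,d\tau$ and sum over $j$. This gives
$$\langle U(t)-U(t-\delta),V(s)\rangle=\gamma\sum_kd_k\Psi_k(s-t+s_k).$$
Every term on the right is minimal at $s=t$. Consequently
$$\langle U(t)-U(t-\delta),z-V(t)\rangle\ge0\qquad\forall z\in\overline{\operatorname{co}}\,V(\mathbb R).\tag{23}$$
By (22) we also have
$$\|U(\pi)-U(0)\|\ge2\sqrt{\rho_0(1)}>1,\qquad|V_j(t)|\le\gamma j^{-1-\beta/2}.\tag{24}$$

*Step 3. The motion of the sets.* Put $F=g\circ U-V$. Then $F=\sum_kF^k$, where
$$F^k_j(t)=\gamma e^{-i\theta}j^{-1-\beta/2}\,\frac{d_k\rho_k(j)}{\sqrt{R_j}}\,(1-e^{ijs_k})\,e^{ijt}.$$
By (21) and (22), the fraction is at most $2c_k\sqrt{\rho_k(j)}$. Hence
$$|F^k_j(t)|\le8\gamma c_k\,j^{-1-\beta/2}\min\{j\tau_k,(j\tau_k)^{-1}\}.$$
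Summing squares separately over $j\le1/\tau_k$ and $j>1/\tau_k$, we obtain
$$\|F^k(t)\|\le Mc_k\tau_k^\alpha,\qquad\|(F^k)'(t)\|\le Mc_k\tau_k^{\alpha-1}.$$
It follows from (21) that
$$\|F(t)-F(s)\|\le\frac MZ\,\omega(|t-s|).\tag{25}$$

*Step 4. Joining the loops.* The set $E=\overline{\operatorname{co}}\,V(\mathbb R)-V(0)$ contains $0$. By (24), it lies in a compact set which does not depend on $Z$. So, along a sequence $Z\to\infty$, the sets $E$ converge in the Hausdorff metric to a compact set $E_\infty$.

For $l\ge1$, put $h_l=2^{-l-1}$, $a_l=1-2^{1-l}$ and $I_l=[a_l,a_l+h_l]$. The gap between $I_l$ and $I_{l+1}$ has length $h_l$. From the above sequence choose a loop $(U^{(l)},F^{(l)},E_l)$ with $Z$ so large that
$$\mathcal H(E_l,E_\infty)\le\frac{\omega(h_l)}4,\qquad\frac{2\pi M}{h_lZ}\le\frac14,$$
where $M$ is the constant in (25). For $t\in I_l$, write $\hat t=2\pi(t-a_l)/h_l$ and put
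$$x(t)=U^{(l)}(\hat t)-U^{(l)}(0),\qquad C(t)=E_l+F^{(l)}(\hat t)-F^{(l)}(0).$$
Then $g(x(t))\in C(t)$. By (25) and concavity of $\omega$, the translation term in $C(t)$ has modulus $\omega/4$ on $I_l$. It vanishes at both ends of $I_l$.

If $s\in I_l$ and $t\in I_{l'}$ with $l<l'$, then $t-s\ge h_l$. Therefore
$$\mathcal H(C(s),C(t))\le\tfrac12\omega(h_l)+\tfrac12\omega(t-s)\le\omega(t-s).$$

Let $\{t_n\}$ list, in increasing order, the points of the intervals $I_l$ at which $\hat t$ is a multiple of the corresponding $\delta$. Put $x_n=x(t_n)$ and $C_n=C(t_n)$. Then (3) holds. The compact sets $C_n$ converge to $E_\infty$, so they lie in one compact set.

Within each interval, (1) follows from (23). In passing from one interval to the next, $x_n=x_{n-1}=0$, and (1) holds trivially. Thus $\{x_n\}$ is the sequence of Algorithm 1. It vanishes infinitely often, and by (24) its norm exceeds $1$ infinitely often. ∎

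The result can also be stated without times. For a sequence $\{a_n\}$ in a metric space with distance $d$, let $\operatorname{Var}_p(a)$ be the supremum of $\big(\sum_jd(a_{n_{j-1}},a_{n_j})^p\big)^{1/p}$ over finite increasing sequences of indices.

**Corollary 1.** *If $1\le p<1/\alpha$, then the sequence of Algorithm 1 satisfies*
$$\operatorname{Var}_p(x)\le\frac M{1/p-\alpha}\big(\operatorname{Var}_p(C)+\operatorname{Var}_p(f)\big),$$
*and it converges whenever the right side is finite. If $p\ge1/\alpha$ and $H$ is infinite dimensional, it may diverge for a linear $g\in\mathcal G(\lambda,\gamma)$ although $\operatorname{Var}_p(C)<\infty$ and $f_n=0$.*

*Proof.* Let $t_n$ be the sum of $\varepsilon(1-2^{-n})$ and the $p$-th powers of the $p$-variations of $C$ and $f$ over the indices $0,\dots,n$. Then (3) holds with $\omega(\tau)=\tau^{1/p}$. By (18),
$$\|x_n-x_m\|\le\frac{M}{1/p-\alpha}\,(t_n-t_m)^{1/p}.$$
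Sum the $p$-th powers and let $\varepsilon\downarrow0$. For the last assertion, use Theorem 2 with $\omega(\tau)=\tau^\alpha$. ∎

**Remark 2.** We have $1-2\lambda+\gamma^2=\sin^2\theta+(\gamma-\lambda/\gamma)^2$. The hypotheses of Tang et al. (2014) therefore force $\theta<\pi/6$, so $p=3/2$ is admissible for every mapping $g$ allowed there. As $\lambda/\gamma\to0$, the critical value $1/\alpha$ tends to $1$. Thus no exponent $p>1$ works for all strongly monotone Lipschitz mappings in infinite dimension. The sharpness here refers to the class $\mathcal G(\lambda,\gamma)$, and a particular member may behave better.

The next theorem explains the divergence in Theorem 2.

**Theorem 3.** *Consider (4) with $g\in\mathcal G(\lambda,\gamma)$, with $f=0$ and with a fixed set $C\in CB(H)$.*

*(i) Every solution whose modulus of continuity is $o(h^\alpha)$ is constant.*

*(ii) If $H$ is infinite dimensional, then for some linear $g\in\mathcal G(\lambda,\gamma)$ and some compact $C$ there is a nonconstant periodic solution which is Hölder continuous with exponent $\alpha$.*

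*(iii) If $H$ is finite dimensional, every solution is constant.*

*Proof.* Write $q=g\circ x$.

(i) Fix $[a,b]\subset[0,T]$ and $\varepsilon>0$. Choose $\delta=(b-a)/J$ so small that $\|x(t)-x(s)\|\le\varepsilon(t-s)^\alpha$ for $0\le t-s\le\delta$. Put
$$\mathcal D(s,t)=\sup_{z\in C}\langle x(t)-x(s),q(s)-z\rangle.$$
For $r<s<t$,
$$\mathcal D(r,t)\le\mathcal D(r,s)+\mathcal D(s,t)+\gamma\|x(t)-x(s)\|\,\|x(s)-x(r)\|.$$
Bisect an interval of length $\delta$ repeatedly. By Definition 3, the sum of $\mathcal D$ over the cells tends to zero. Since $2\alpha>1$, we obtain
$$\mathcal D(s,s+\delta)\le\gamma\varepsilon^2\sum_{j\ge1}2^{j-1}(2^{-j}\delta)^{2\alpha}\le M\varepsilon^2\delta^{2\alpha}.$$

Let $\bar x$ interpolate $x$ affinely at the nodes $t_n=a+n\delta$, and let $S$ be associated with $\bar x$. This path has Lipschitz constant at most $\varepsilon\delta^{\alpha-1}$, so
$$|S(s,t)|\le\gamma\varepsilon^2\delta^{2\alpha-2}(t-s)^2.$$
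Since $q(t_m)\in C$, identity (6) also gives
$$S(t_m,t_n)\le\sum_{k=m+1}^n\big(S(t_{k-1},t_k)+\mathcal D(t_{k-1},t_k)\big)\le M\varepsilon^2\delta^{2\alpha-1}(t_n-t_m).$$
When $t-s>\delta$, we apply (16) to $\bar x$ and use its Lipschitz constant in the two inner products. In all cases,
$$S(s,t)\le M\varepsilon^2\delta^{2\alpha}\min\Big\{\frac{t-s}\delta,\Big(\frac{t-s}\delta\Big)^2\Big\}.$$
As $1<2\alpha<2$, Lemma 3 yields $\|x(b)-x(a)\|\le M\varepsilon(b-a)^\alpha$. Let $\varepsilon\to0$.

(ii) Take $g$ as in (20), and put
$$x(t)=\big(j^{-1-\beta/2}e^{ijt}\big)_{j\ge1},\qquad C=\overline{\operatorname{co}}\,q(\mathbb R).$$
For $h>0$,
$$\|x(t+h)-x(t)\|^2\le\sum_jj^{-2-\beta}\min\{4,j^2h^2\}\le Mh^{2\alpha}.$$
In particular, $C$ is compact. Termwise integration gives $\langle x(t)-x(s),q(r)\rangle=\gamma\int_s^t\psi(r-\tau)\,d\tau$. By Lemma 2, for all $r$ and all $s<t$,
$$\langle x(t)-x(s),q(s)-q(r)\rangle\le\gamma\int_0^{t-s}\big(\psi(-\tau)-\psi(0)\big)\,d\tau=o(t-s).$$
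The bound extends from the points $q(r)$ to their closed convex hull, so $x$ is a solution.

(iii) If $C$ is a point, the assertion is clear. Otherwise let $\Pi$ be the orthogonal projection onto the linear span of $C-C$. The set $C$ contains a relative closed ball with some centre $z_0$ and radius $\rho>0$. Writing $\Delta x=x(t)-x(s)$, we get from Definition 3
$$\rho\|\Pi\Delta x\|\le\langle\Delta x,z_0-q(s)\rangle+o(t-s).$$
On an interval $[a,b]$ where $\|q-q(a)\|\le\rho/2$, this implies
$$\frac\rho2\|\Pi\Delta x\|\le\langle\Delta x,z_0-q(a)\rangle+o(t-s).$$
Summing over fine partitions shows that $\Pi x$ has bounded variation. The same holds for $x$, because
$$\lambda\|\Delta x\|^2\le\langle\Pi\Delta x,\Delta q\rangle\le\gamma\|\Pi\Delta x\|\,\|\Delta x\|.$$

Taking Riemann–Stieltjes sums in Definition 3 now gives $\int_s^t\langle q-z,dx\rangle\le0$ for all $s<t$ and $z\in C$. Suppose that $x$ is not constant, and parametrize it by arc length. For almost every $t$, the paths $x$ and $q$ are differentiable, $\|x'(t)\|=1$, and $\langle x'(t),q(t)-z\rangle\le0$ for all $z\in C$. The function $r\mapsto\langle x'(t),q(r)\rangle$ is then minimal at $r=t$, so $\langle x'(t),q'(t)\rangle=0$. But strong monotonicity gives $\langle x'(t),q'(t)\rangle\ge\lambda$, a contradiction. ∎

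**Theorem 4.** *Let $\dim H=d<\infty$ and $1/2<a\le1$. There is a constant $K=K(d,a,\lambda,\gamma)$ with the following property. If $g\in\mathcal G(\lambda,\gamma)$ and (3) holds with $\omega(\tau)=L\tau^a$, where $L>0$, then*
$$\|x_n-x_m\|\le KL(t_n-t_m)^a\qquad(m<n).$$

*Proof.* Suppose not. Then there is a sequence of finite systems, each with its own $g$ and $L$, for which
$$\frac1L\max_{m<n}\frac{\|x_n-x_m\|}{(t_n-t_m)^a}\to\infty.$$
In each system keep only the indices between a maximizing pair, renumber them $0,\dots,J$, and rescale time to $[0,1]$. With $c=\|x_J-x_0\|$, replace $x_n$, $f_n$, $C_n$ and $g$ respectively by
$$\frac{x_n-x_0}c,\qquad\frac{f_n-f_0}c,\qquad\frac{C_n-g(x_0)}c,\qquad\frac{g(x_0+c\,\cdot)-g(x_0)}c .$$
This preserves (1) and the class $\mathcal G(\lambda,\gamma)$. For the new systems,
$$x_0=f_0=g(0)=0,\qquad\|x_J\|=1,\qquad\|x_n-x_m\|\le(t_n-t_m)^a,\qquad L\to0.$$

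We have $\Omega(h)\le(3+L)h^a$. Hence Lemma 4 gives $D(m,n)\le K'(t_n-t_m)^{2a}$, with $K'$ independent of the system. By the Arzelà–Ascoli theorem, along a subsequence the interpolating paths converge uniformly to a path $x$, and the mappings converge locally uniformly to some $g\in\mathcal G(\lambda,\gamma)$.

In each system, $\|f_n\|\le L$, every $q_k$ lies within $L$ of every $C_m$, and every step has length at most $ML$ by (13). Replace $s<t$ by the first and last nodes in $[s,t]$. If there are no such nodes, the increment on $[s,t]$ is at most $ML$. Passing to the limit in the estimate for $D$, we get
$$\langle x(t)-x(s),g(x(s))-g(x(r))\rangle\le K'(t-s)^{2a}\qquad(s<t,\ 0\le r\le1).$$
Thus $x$ solves (4) with $f=0$ and the fixed set $\overline{\operatorname{co}}\,g(x([0,1]))$. Since $\|x(1)-x(0)\|=1$, this contradicts Theorem 3(iii). ∎

We finish with an evolution counterpart of the system of Tang et al. (2014). It requires no smallness condition on the constants. Indices are taken modulo $3$.

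**Theorem 5.** *Let $\phi:H\to\mathbb R$ be convex and lower semicontinuous. For $i=1,2,3$, let $r_i>0$ and assume the following.*

*(i) $g_i\in\mathcal G(\lambda_i,\gamma_i)$ with $0<\lambda_i<\gamma_i$, and $\alpha_i$ is the corresponding exponent (2).*

*(ii) $N_i:H\times H\to H$ is continuous, and $A_i,B_i:H\to CB(H)$ are continuous in the Hausdorff metric.*

*(iii) $C_i:[0,T]\to CB(H)$ has compact values, and $\mathcal H(C_i(s),C_i(t))\le\omega_i(|t-s|)$ for a modulus $\omega_i$ with $\int_0^1\omega_i(\tau)\tau^{-1-\alpha_i}d\tau<\infty$.*

*Let initial values with $g_i(x_i(0))\in C_i(0)$ be given. Then there exist $\alpha_i$-Hölder continuous paths $x_i$, continuous paths $u_i,v_i$ and functions $\xi_i\in L^\infty(0,T;H)$ such that*
$$\begin{cases}u_i(t)\in A_i(x_{i+1}(t)),\quad v_i(t)\in B_i(x_{i+1}(t)),\quad\xi_i(t)\in\partial\phi(g_i(x_i(t)))\ \text{a.e.},\\[2pt]-dx_i-r_i\big(N_i(u_i,v_i)+\xi_i\big)\,dt\in\mathcal N_{C_i(t)}(g_i(x_i(t))),\end{cases}$$
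*in the sense of Definition 3 with $f_i(t)=-r_i\int_0^t(N_i(u_i,v_i)+\xi_i)\,d\tau$.*

*Proof.* A lower semicontinuous mapping from a metric space into the nonempty closed convex subsets of a Banach space has a continuous selection (Michael 1956). Let $a_i,b_i$ be such selections of $A_i,B_i$.

The sets $K_i=\bigcup_tC_i(t)$ and $g_i^{-1}(K_i)$ are compact. Hence $N_i(a_i(\cdot),b_i(\cdot))$ is bounded on $g_{i+1}^{-1}(K_{i+1})$. The function $\phi$ is locally Lipschitz, so $\partial\phi$ has nonempty, uniformly bounded values on $K_i$.

Let $\delta=T/J$ and $t_n=n\delta$. Run Algorithm 1 in each component with the sets $C_i(t_n)$, with $f_{i,0}=0$ and with
$$f_{i,n}-f_{i,n-1}=-r_i\delta\Big(N_i\big(a_i(x_{i+1,n-1}),b_i(x_{i+1,n-1})\big)+\xi_{i,n-1}\Big),$$
where $\xi_{i,n-1}\in\partial\phi(g_i(x_{i,n-1}))$. Then (3) holds with the modulus $\omega_i(\tau)+L\tau$, where $L$ does not depend on $\delta$.

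By Theorem 1, the interpolating paths are $\alpha_i$-Hölder continuous, uniformly in $\delta$. Also $\omega_i(\tau)=O(\tau^{\alpha_i})$, as in the proof of that theorem. Lemma 4 therefore gives
$$D_i(m,n)\le K'(t_n-t_m)^{2\alpha_i},\tag{26}$$
with $K'$ independent of $\delta$.

The paths take values in the compact sets $\overline{\operatorname{co}}\,g_i^{-1}(K_i)$. Along a sequence $\delta\to0$, they converge uniformly to $\alpha_i$-Hölder paths $x_i$ with $g_i(x_i(t))\in C_i(t)$. We may also assume that the step functions formed from $\xi_{i,n}$ converge weakly in $L^2(0,T;H)$ to bounded functions $\xi_i$. The extension of $\partial\phi$ to $L^2(0,T;H)$ is maximal monotone, so its graph is sequentially strongly–weakly closed (Brezis 1973). Thus $\xi_i\in\partial\phi(g_i(x_i))$ almost everywhere.

Put $u_i=a_i(x_{i+1})$ and $v_i=b_i(x_{i+1})$. The interpolants of $f_{i,n}$ are uniformly Lipschitz and converge weakly to $f_i(t)$ at each $t$. Given $s<t$ and $z\in C_i(s)$, choose nodes $t_m\to s$, $t_n\to t$ and points $z_m\in C_i(t_m)$ with $z_m\to z$. In the inner product defining $D_i(m,n)$, the first factor then converges weakly and the second strongly. With $y_i=x_i-f_i$, estimate (26) gives
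$$\langle y_i(t)-y_i(s),g_i(x_i(s))-z\rangle\le K'(t-s)^{2\alpha_i}.$$
Since $2\alpha_i>1$, Definition 3 is satisfied. ∎
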